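\documentclass[onecolumn,amsmath,amssymb]{revtex4}
\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\cT}{{\mathcal T}}

\begin{document}

\title{Exact Excitation Statistics of a Fermi Sea in Linearly Swept Gaussian Random Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the exact joint distribution of the particle-hole excitation probabilities of a Fermi sea evolving under $H+vtV$ from $t=-\infty$ to $t=+\infty$. Either $H$ belongs to the Gaussian unitary ensemble, or it belongs to the orthogonal or symplectic ensemble of even size and $V$ is odd under time reversal. The fixed matrix $V$ must have a gap at the initial and final Fermi levels. At every sweep rate, the negative logarithms of the probabilities are distributed as the eigenvalues of an explicit matrix of Wishart type. When many eigenvalues of $V$ contribute, and the particle number is even in the last two classes, they obey hard-edge statistics with the Dyson index of $H$. If the spectrum of $V$ is also symmetric, we obtain the asymptotic counting statistics in a range of rates containing the crossover from slow to fast driving. There the ground state survives with probability $\exp\{-[\zeta(3/2)+o(1)]\bar n\}$, where $\bar n\to\infty$ is the mean number of excited pairs.
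\end{abstract}

\maketitle

Random matrices provide the standard description of single-particle spectra in quantum dots, metallic grains and other systems with chaotic dynamics. Time-reversal symmetry decides which of the three Dyson ensembles applies~\cite{Forrester}. The description extends to the response to an external field: under $H\to H+XV$ the levels become random functions of $X$, whose rescaled correlations are universal~\cite{SA}.

In an isolated system the number of fermions is fixed, so the relevant levels are specified by their ordinal numbers. Smolyarenko and Simons~\cite{SS} singled out this ``canonical'' class of parametric statistics. For the unitary ensemble, they expressed the shifts and velocity correlations of an individual level through Fredholm determinants. Such results describe a Fermi sea as long as each fermion stays on its own level. At a finite rate $v=\dot X$, Landau--Zener transitions~\cite{LZ} carry fermions across the Fermi level, and one has to ask what state is actually produced.

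Here much less is known. For random Hamiltonians, the mean absorption rate has been calculated for slow and for fast driving~\cite{Wilkinson}, and corrections have been studied in perturbation theory~\cite{Skvortsov}. For a given pair $H,V$ there are exact formulae for certain amplitudes and minors of the scattering matrix~\cite{BE}, but full solutions require specially tuned couplings~\cite{integrable}. The many-fermion problem has been investigated numerically and through a classical ``ladder'' model~\cite{Lovas,Grabarits}. These studies found a stretched-exponential decay of the probability of remaining in the ground state, and gave approximate values of its constant.

In this letter we determine exactly the distribution of the excitation probabilities after a complete linear sweep. Set $\hbar=1$ and let $H(t)=H+vtV$, $v>0$, act on $\mathbb C^N$, with propagator $U(t,t')$. We consider three cases.
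\begin{itemize}
\item For $\beta=2$, $H$ is Hermitian with density $\propto\exp(-\tr H^2/2\sigma^2)$, and $V$ is a fixed Hermitian matrix.
\item For $\beta=1$ and $4$, $N$ is even and there is an antiunitary $\cT$ with $\cT^2=1$ and $-1$, respectively. The matrix $H$ has density $\propto\exp(-\tr H^2/4\sigma^2)$ on the Hermitian matrices commuting with $\cT$. The fixed Hermitian matrix $V$ anticommutes with $\cT$, as does the coupling to a magnetic field.
\end{itemize}
Let $V_1\ge\dots\ge V_N$ be the eigenvalues of $V$, and write $j'=N+1-j$. We work in an eigenbasis $e_j$ of $V$, chosen for $\beta=1,4$ so that $e_{j'}=\cT e_j$ when $j\le N/2$. The system contains $k\le N/2$ non-interacting fermions. We assume throughout that $V_k>V_{k+1}$ and $V_{k'-1}>V_{k'}$.

Let $\Pi(t)$ project on the lowest $k$ levels of $H(t)$. We show below that the limits
\begin{equation}
\Pi_\pm=\lim_{t\to\pm\infty}U(t,0)^\dagger\,\Pi(t)\,U(t,0)
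\label{Pi}
\end{equation}
exist. The \emph{excitation probabilities} $T_1,\dots,T_k$ are the eigenvalues of $\Pi_-(1-\Pi_+)\Pi_-$ on the range of $\Pi_-$. In suitable orbitals, the initial ground state evolves into a Slater determinant whose $j$th fermion lies above the Fermi level with probability $T_j$, independently of the others. In a given sample, the generating function of the number of particle-hole pairs and the probability of ending in the ground state are therefore
\[
\chi(z)=\prod_{j=1}^k\,[1+(z-1)T_j],\qquad P_{\rm ad}=\chi(0).
\]
Ensemble averages are denoted by $\langle\cdots\rangle$, and $\bar n=\langle\sum_jT_j\rangle$.

For $1\le i,j\le k$ define
\begin{equation}
g_{ij}=\sqrt{\frac{2\pi}{v(V_i-V_{j'})}}\;H_{ij'},\qquad
u_{ij}=\frac{v(V_i-V_{j'})}{2\pi\sigma^2}=x_i+y_j,\qquad
Q=\sum_{j=1}^k u_{jj}.
\label{defs}
\end{equation}
Here $x_i=v(V_i-V_*)/2\pi\sigma^2$ and $y_j=v(V_*-V_{j'})/2\pi\sigma^2$, with $V_*=(V_k+V_{k'})/2$. These numbers are positive, and $x_j=y_j$ for $\beta=1,4$. The complex Gaussian matrix $g$ is symmetric for $\beta=1$ and antisymmetric for $\beta=4$. Our main result is that the Landau--Zener formula holds in distribution in the following matrix form.

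\medskip\noindent
\textbf{Theorem 1.} \emph{In each of the three cases, and for every $v>0$,}
\begin{equation}
\{T_1,\dots,T_k\}\ \stackrel{\rm law}{=}\ \mathop{\rm spectrum}\big(e^{-gg^\dagger}\big).
\label{main}
\end{equation}
\emph{If the $V_j$ are distinct, the joint density of the numbers $r_j=-\ln T_j>0$ is proportional to}
\begin{equation}
\begin{cases}
\big|\det[e^{-x_ir_j}]\big|, & \beta=1,\\[2pt]
\det[e^{-x_ir_j}]\,\det[e^{-y_ir_j}], & \beta=2,\\[2pt]
\big|\det[e^{-x_ir_j},\ x_ie^{-x_ir_j}]\big|, & \beta=4,\ k\text{ even}.
\end{cases}
\label{dens}
\end{equation}
\emph{In the last case the $T_j$ are doubly degenerate, and $j$ runs over the $k/2$ distinct values.}

\medskip\noindent
\textbf{Theorem 2.} \emph{Consider any sequence of such systems with $u_{11}/Q\to0$, and with $k$ even if $\beta=1,4$. Then the point process $\xi_j=-Q\ln T_j$, with degenerate pairs counted once, converges in law to a limit depending only on $\beta$. The limit is the hard-edge process of the Laguerre ensemble of index $\beta$ obtained from (\ref{dens}) when all $u_{ij}$ are equal. For $\beta=2$ it is determinantal, with the Bessel kernel}
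\begin{equation}
K_\infty(\xi,\xi')=\int_0^1 J_0\big(2\sqrt{\lambda\xi}\big)\,J_0\big(2\sqrt{\lambda\xi'}\big)\,d\lambda .
\label{bessel}
\end{equation}

\medskip\noindent
\textbf{Theorem 3.} \emph{Suppose that $V_{j'}=-V_j$ for all $j$, which is automatic for $\beta=1,4$, and that $k$ is even if $\beta=1,4$. Let $Q\to\infty$ with $u_{11}$ bounded.}

\emph{(a) For each integer $m\ge1$, every moment of $\sum_jT_j^m-\sqrt{Q/\pi m}$ stays bounded. For $\beta=2$ the variance tends to $1/4\pi$.}

\emph{(b) For each $z\ge0$, both $Q^{-1/2}\ln\langle\chi(z)\rangle$ and, in probability, $Q^{-1/2}\ln\chi(z)$ converge to}
\begin{equation}
\frac1\pi\int_{-\infty}^{\infty}\ln\big[1+(z-1)e^{-\lambda^2}\big]\,d\lambda .
\label{fcs}
\end{equation}
\emph{In particular, $\ln\langle P_{\rm ad}\rangle/\bar n$ and, in probability, $\ln P_{\rm ad}/\bar n$ tend to $-\zeta(3/2)$.}

\medskip
We comment on these results before proving them.

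(i) At half filling, the product of the numbers on each side of (\ref{main}) is the same in every sample, by the known formula for principal minors~\cite{BE}. The individual $T_j$ depend on all the entries of $H$, and (\ref{main}) holds only in law. The proof shows that this law is unchanged if a fixed real diagonal matrix, commuting with $\cT$ for $\beta=1,4$, is added to $H$.

(ii) Shifting all $r_j$ in (\ref{dens}) shows that ${\rm Prob}(\max_jT_j\le T)$ equals $T^Q$ for $\beta=2$, and $T^{Q/2}$ in the other two cases listed there. For $\beta=4$ and odd $k$ the matrix $g$ is singular, so one fermion is excited with certainty at any rate. For $\beta=2$ and distinct $V_j$, integration of (\ref{dens}) gives
\[
\langle\chi(z)\rangle=\det\Big[\frac1{u_{ij}}+\frac{z-1}{1+u_{ij}}\Big]\Big/\det\Big[\frac1{u_{ij}}\Big].
\]
At $z=0$ this is Izergin's determinant for the rational six-vertex model~\cite{Izergin}.

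(iii) The condition $u_{11}/Q\to0$ does not involve $v$. For $\beta=2$ it holds, for example, when $V$ is a typical Gaussian unitary matrix and $k\to\infty$. If $k\propto N$ and the spectrum of $V$ has a regular density, then $Q\sim Nu_{11}$. The crossover between slow and fast driving occurs when a typical matrix element of $vV$ in the eigenbasis of $H$ is comparable to the squared level spacing. This corresponds to $Q\sim N^{1/2}$, which lies inside the range $1\ll Q\lesssim N$ of Theorem~3.

(iv) The function (\ref{fcs}) was found by Derrida and Gerschenfeld for the current of the symmetric exclusion process started from a step~\cite{DG}. That process is the ladder model of Ref.~\cite{Grabarits}. Theorem~3 thus derives its leading counting statistics from the Schr\"odinger equation, for complete sweeps. Matching $\bar n$ identifies $Q$ with the mean work of the ladder model in units of the level spacing. The constant in $P_{\rm ad}\approx e^{-c\sqrt Q}$ is then $c=\zeta(3/2)/\sqrt\pi\approx1.474$, to be compared with the mean-field and bosonization estimates $1.35$ and $1.28$ of Ref.~\cite{Grabarits}. The variance $1/4\pi$ describes fluctuations between samples, which the classical model does not contain.

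(v) Ensembles of the form (\ref{dens}) are known from generalized Wishart matrices and last-passage problems~\cite{Wishart}, and Borodin related averages over their discrete analogues to six-vertex models~\cite{Borodin}. The deformations used below are isomonodromic flows~\cite{JMU}. Deforming a problem until its level crossings separate is the method by which integrable Landau--Zener models are solved~\cite{integrable}. In our setting the deformations change the couplings but preserve their distribution.

\medskip
The proof of Theorem~1 uses two such deformations. The first turns the original problem into a $k\times k$ grid of well-separated two-level crossings. The second collapses the same grid into a single crossing of two degenerate bands, where (\ref{main}) can be read off.

Put $B=vV$ and $b_j=vV_j$. Write $H=a+G$, where $a$ and $G$ are the diagonal and off-diagonal parts, which are independent. Let $d(t)$ be the gap between the $k$th and $(k+1)$th lowest of the lines $\epsilon_j(t)=a_j+tb_j$. If $d\ge4\|G\|$, the projector $\Pi$ lies within $O(1/d)$ of a diagonal projector. Its derivative $\delta_X\Pi$ with respect to the Hamiltonian, in a direction $X$, is $O(\|\Pi X(1-\Pi)\|/d)$. Hence
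\begin{equation}
\delta_X\Pi=O(d^{-2})\qquad\text{for diagonal }X,
\label{gap}
\end{equation}
with a constant independent of $a$. Now $\partial_t(U^\dagger\Pi U)=U^\dagger(\delta_B\Pi)U$, and $d$ grows linearly in $|t|$. The limits (\ref{Pi}) therefore exist, uniformly on compact sets of admissible parameters, and they are continuous in $H$ and the $V_j$. By this continuity we may assume that the $V_j$ of the original problem are distinct.

\medskip\noindent
\textbf{Lemma 1.} \emph{Let $H_s(t)=H_s(0)+tB$ be a smooth family satisfying}
\begin{equation}
\partial_sH_s(t)=h+i[H_s(t),M_s(t)],\qquad M_s(t)=th+Z_s,
\label{zc}
\end{equation}
\emph{with $h$ real diagonal and $Z_s$ Hermitian. Then the $T_j$ do not depend on $s$.}

\emph{Proof.} Let $U=U_s(t,0)$. By (\ref{zc}), the matrix $\partial_sU+iM_s(t)U$ solves the Schr\"odinger equation in $t$, so it equals $iUZ_s$. Also $\partial_s\Pi=\delta_h\Pi+i[\Pi,M_s]$. Combining these identities gives
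\[
\partial_s(U^\dagger\Pi U)=i[U^\dagger\Pi U,Z_s]+U^\dagger(\delta_h\Pi)U .
\]
Integrate over $s$ and let $t\to\pm\infty$. The last term disappears by (\ref{gap}), so $\Pi_+$ and $\Pi_-$ are conjugated by the same unitary matrix. $\square$

\medskip
For the first deformation, take any real diagonal $h$, commuting with $\cT$ if $\beta=1,4$, and set
\begin{equation}
Z_{jl}=\frac{h_j-h_l}{b_j-b_l}\,G_{jl},\quad Z_{jj}=0,\qquad
\partial_sa=h,\qquad \partial_sG=i[a+G,Z].
\label{flow1}
\end{equation}
The ratio multiplying $G_{jl}$ is real and symmetric, so $Z$ is Hermitian and $[a+G,Z]$ has zero diagonal. Since $[B,Z]=[h,G]$, Eq.~(\ref{zc}) holds. For $\beta=1,4$ the same relation gives $\cT Z\cT^{-1}=-Z$, so the flow stays in the symmetry class.

This flow preserves the Gaussian law of $G$. First, $\tr G^2$ is conserved, because $\tr(G[a+G,Z])=\tr(a[Z,G])=0$. In particular, solutions exist for all $s$. Second, the flow has zero divergence. Indeed, $\partial_sG_{jl}$ is an imaginary multiple of $G_{jl}$ plus multiples of $G_{jm}G_{ml}$ with $m\ne j,l$. These products contain neither $G_{jl}$ nor the entries tied to it by symmetry, namely $G_{lj}$ and, for $\beta=1,4$, $G_{j'l'}$ and $G_{l'j'}$.

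By Lemma~1, the conditional law of $\{T_j\}$ given $a$ is therefore the same for every $a$ in the symmetry class. We may choose $a$ freely and multiply it by a large factor $L$. The resulting limit is described by the following form of the independent crossing approximation. Write $I=\{1,\dots,k\}$ and $I'=\{1',\dots,k'\}$.

\medskip\noindent
\textbf{Lemma 2.} \emph{Let $H(t)=La+tB+G$. Suppose that the lines $\epsilon_j(t)=La_j+tb_j$ are distinct, that no three are concurrent, and that $G_{jl}=0$ whenever $b_j=b_l$. As $L\to\infty$ at fixed $a,B,G$, the numbers $1-T_j$ differ by $o(1)$ from the squared singular values of the $(I',I)$ block of a chronological product $\prod S_{jl}$ over all crossings.}

\emph{For $b_j>b_l$, the factor $S_{jl}$ acts only on $e_j,e_l$. There it is a unitary $2\times2$ matrix $S(\delta_{jl})$, depending only on $\delta_{jl}=|G_{jl}|^2/(b_j-b_l)$, conjugated by ${\rm diag}(e^{i\phi_{jl}},1)$. The difference $\phi_{jl}-\arg G_{jl}$ depends on $G$ only through the moduli of its entries. If $\cT H(t)\cT^{-1}=H(-t)$, one can take $S_{l'j'}=\cT S_{jl}^\dagger\cT^{-1}$ for $l\ne j'$.}

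\emph{Proof.} Choose $t_*$ so that all crossing times $t_{jl}$ satisfy $|t_{jl}|<Lt_*/2$. For $|t|\ge Lt_*$ we have $d\ge c|t|$ with $c>0$ independent of $L$. By (\ref{gap}), the $1-T_j$ are then within $O(1/L)$ of the squared singular values of the $(I',I)$ block of $U(Lt_*,-Lt_*)$. These are unchanged if $U$ is replaced by
\[
\tilde U(t,t')=e^{i\vartheta(t)}U(t,t')e^{-i\vartheta(t')},\qquad
\vartheta_j(t)=\int_0^t\epsilon_j+\sum_{l:\,b_l\ne b_j}\frac{|G_{jl}|^2}{b_j-b_l}\ln|t-t_{jl}|,
\]
where $\vartheta$ is diagonal.

Fix a large $\ell$ and remove the windows $|t-t_{jl}|<\ell$ from $[-Lt_*,Lt_*]$. On the remaining intervals, $D(t)=\min_{j\ne l}|\epsilon_j-\epsilon_l|$ satisfies $D\ge c\ell$ and $\int D^{-2}dt=O(1/\ell)$, uniformly for large $L$. (Parallel lines contribute $O(1/L)$ to the integral.) Perturbation theory gives eigenvalues $E_j=\dot\vartheta_j+O(D^{-2})$ and eigenvectors $\psi_j=e_j+O(1/D)$, up to phases. Since $B$ is diagonal, in the parallel-transport gauge
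\[
\dot\psi_j=\sum_{l\ne j}\frac{\langle\psi_l|B|\psi_j\rangle}{E_j-E_l}\,\psi_l=O(D^{-2}).
\]
Thus $\tilde U=1+O(1/\ell)$ across each of these intervals.

Inside a window the crossing pairs are disjoint, and all other differences $\epsilon_j-\epsilon_l$ are of order $L$. One integration by parts in Duhamel's formula shows that the couplings of the non-crossing pairs can be dropped with an error $O_\ell(1/L)$. The corresponding logarithms in $\vartheta$ are constant over the window to the same accuracy.

What remains is one two-level problem for each crossing pair. Subtract its mean energy, center and rescale time, and remove the phase of $G_{jl}$. Its Hamiltonian becomes $\frac t2\sigma_z+\sqrt{\delta_{jl}}\,\sigma_x$, in terms of Pauli matrices. By the estimate outside the windows, $\tilde U$ for this problem has a limit $S(\delta_{jl})$ as $\ell\to\infty$. The rescaling and the constants in $\vartheta$ only conjugate it by diagonal phases, which involve $G$ through the moduli of its entries. Letting $L\to\infty$ and then $\ell\to\infty$ proves the product formula.

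Finally, under time reversal $\vartheta_{j'}(-t)=-\vartheta_j(t)$. Hence $\tilde U(-t',-t)=\cT\tilde U(t,t')^\dagger\cT^{-1}$, which gives the last assertion. $\square$

\medskip
In our ensembles, the non-zero entries of $G$ not related by symmetry have independent uniform phases, given their moduli. The same is then true of the corresponding $\phi_{jl}$. Within a symmetry class, the joint law of the factors $S_{jl}$ is therefore determined by that of the $\delta_{jl}$, and does not depend on $L$.

Choose $a_j=|b_j-vV_*|$ for $j\in I\cup I'$, and take the other $a_j$ equal to a large constant. In units of $L$, the crossings occur as follows.
\begin{itemize}
\item The lines $i\in I$ and $j'\in I'$ cross at time $(y_j-x_i)/(x_i+y_j)\in(-1,1)$.
\item The lines of $I$ cross each other at time $-1$, and those of $I'$ at time $1$.
\item The remaining lines cross $I'$ before time $-1$, and $I$ after time $1$.
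\end{itemize}
A small generic change of $a$ within the symmetry class removes all triple points and preserves the strict inequalities between crossing times.

Call the $k^2$ crossings between $I$ and $I'$ the \emph{grid}. Crossings among the lines outside $I\cup I'$ commute with the grid. All other factors preceding the grid preserve the span of $I$, and all those following it preserve the span of $I'$. Thus only the grid affects the singular values of the $(I',I)$ block.

In the grid, each line $i$ meets $k',\dots,1'$ in this order, and each line $j'$ meets $1,\dots,k$ in this order. Since factors with disjoint indices commute, these orders determine the product. We conclude that $\{1-T_j\}$ has exactly the law of the squared singular values of the $(I',I)$ block of this grid, with
\begin{equation}
2\pi\,\delta_{ij'}=|g_{ij}|^2 .
\label{grid}
\end{equation}

For the second deformation, consider the auxiliary Hamiltonian
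\begin{equation}
H_L(t)=\begin{pmatrix}L\eta+t/2&q\\ q^\dagger&L\eta-t/2\end{pmatrix},\qquad q=\frac g{\sqrt{2\pi}},
\label{band}
\end{equation}
in the basis $e_1,\dots,e_k,e_{1'},\dots,e_{k'}$. Here $\eta$ is diagonal, with $\eta_1>\dots>\eta_k$. For $\beta=1,4$ it has the same time-reversal symmetry as before. Its lines $i$ and $j'$ cross at $t=L(\eta_j-\eta_i)$, so they form a grid with the same order and the same parameters (\ref{grid}). By Lemma~2, as $L\to\infty$ its excitation probabilities converge in law to those of the original problem.

Their law is in fact independent of $L$. For $L>0$ set $h={\rm diag}(\eta,\eta)$ and
\begin{equation}
Z=\begin{pmatrix}qq^\dagger/L&[\eta,q]\\ [\eta,q]^\dagger&-q^\dagger q/L\end{pmatrix},\qquad
\partial_Lq=iL\,[\eta,[\eta,q]]-\frac{2i}L\,qq^\dagger q .
\label{flow2}
\end{equation}
In the commutator $[H_L(t),th+Z]$ the terms containing $t$ cancel. The upper diagonal block is $[\eta,qq^\dagger]+q[\eta,q]^\dagger-[\eta,q]q^\dagger=0$, and the lower one vanishes in the same way. The upper right block is $L[\eta,[\eta,q]]-2qq^\dagger q/L$. Hence (\ref{zc}) holds with $s=L$.

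The flow (\ref{flow2}) is Hamiltonian, with Hamilton function $L\sum_{ij}(\eta_i-\eta_j)^2|q_{ij}|^2-L^{-1}\tr(qq^\dagger)^2$. It is tangent to the complex subspaces $q=\pm q^{\sf T}$, so it preserves Lebesgue measure in each of the three classes. It also conserves the diagonals of $qq^\dagger$ and $q^\dagger q$: its first term rotates the phase of each entry, and its second leaves both products unchanged. Now, with $x$ and $y$ regarded as diagonal matrices, the density of $g$ is proportional to
\begin{equation}
e^{-\tr(xgg^\dagger)-\tr(yg^\dagger g)}\quad(\beta=2),\qquad
e^{-\tr(xgg^\dagger)}\quad(\beta=1,4).
\label{gauss}
\end{equation}
It depends only on the conserved diagonals, so the law of $q$ is preserved.

By Lemma~1 and continuity, we may therefore evaluate the law at $L=0$. There the singular value decomposition of $q$ splits (\ref{band}) into $k$ two-level problems~\cite{MS}. By the Landau--Zener formula, a singular value $\mu$ gives the excitation probability $e^{-2\pi\mu^2}$. This proves (\ref{main}).

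To obtain (\ref{dens}), let $\Delta$ denote the Vandermonde determinant. In terms of the distinct eigenvalues $r_j$ of $gg^\dagger$, Lebesgue measure has radial part $|\Delta(r)|^\beta\prod dr_j$ for complex symmetric ($\beta=1$), general ($\beta=2$) and even-dimensional antisymmetric ($\beta=4$) matrices~\cite{Forrester}. The angular integrals of (\ref{gauss}) are given by the Harish-Chandra--Itzykson--Zuber formula
\[
\int_{U(k)}e^{-\tr(xWrW^\dagger)}\,dW\propto\frac{\det[e^{-x_ir_j}]}{\Delta(x)\Delta(r)}.
\]
We use it once for $\beta=1$, twice for $\beta=2$, and in its pairwise confluent form for $\beta=4$. In each case the powers of $\Delta(r)$ cancel, leaving (\ref{dens}). This completes the proof of Theorem~1.

\medskip
We turn to Theorem~2. Passing from $r$ to $\xi$ amounts to rescaling $x$ and $y$ so that $Q=1$. Then $\max_j(x_j+y_j)\to0$, and
\begin{equation}
R(w)=\prod_{j=1}^k\frac{w+y_j}{w-x_j}\ \longrightarrow\ e^{1/w}\qquad\text{uniformly on }|w|\ge1 .
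\label{R}
\end{equation}
The contour formulae below are derived for distinct parameters and extend to all parameters by continuity.

For $\beta=2$ the process (\ref{dens}) is determinantal, with kernel $K(r,r')=\sum_{ij}e^{-x_ir}(C^{-1})_{ji}e^{-y_jr'}$, where $C_{ij}=1/(x_i+y_j)$. The formula for the inverse of a Cauchy matrix gives
\[
K(r,r')=\oint\frac{dw}{2\pi i}\oint\frac{dw'}{2\pi i}\,
\frac{R(w)}{R(-w')}\,\frac{e^{-wr-w'r'}}{w+w'} .
\]
The contours lie in the right half-plane and enclose the $x_i$ and the $y_j$, respectively. Enlarge the first to $|w|=2$, and then the second to $|w'|=1$. The residue at $w=-w'$ is entire in $w'$ and contributes nothing. By (\ref{R}), $K$ converges locally uniformly. Inserting
\[
e^{1/w+1/w'}=1+\frac{w+w'}{ww'}\int_0^1e^{\lambda/w+\lambda/w'}\,d\lambda
\]
in the limit, where the first term integrates to zero, we obtain (\ref{bessel}).

For $\beta=1,4$ and even $k$, de Bruijn's integration formulae express $\langle\prod_j[1+f(r_j)]\rangle$ as a ratio of $k\times k$ Pfaffians. The matrix in the denominator is $\Sigma_{ij}=(x_i-x_j)/(x_i+x_j)$ for $\beta=4$, and $\Sigma_{ij}/x_ix_j$ for $\beta=1$. By the standard reduction~\cite{TW}, the correlation functions are Pfaffians of a $2\times2$ kernel built from
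\[
{\mathcal A}(r,r')=\sum_{ij}e^{-x_ir}(\Sigma^{-1})_{ij}e^{-x_jr'} .
\]
For $\beta=4$ its entries are, up to fixed constants, ${\mathcal A}$, $\partial_r{\mathcal A}$, $\partial_{r'}{\mathcal A}$ and $\partial_r\partial_{r'}{\mathcal A}$. For $\beta=1$ they are fixed linear combinations of these functions, their values at $r=0$ or $r'=0$, and ${\rm sgn}(r-r')$. This follows from $\int_0^\infty{\rm sgn}(r-r')e^{-x_ir'}dr'=(1-2e^{-x_ir})/x_i$.

Here $R(0)=R(\infty)=1$ and $R(w)R(-w)=1$. Let $\rho_i$ be the residue of $R$ at $x_i$. Summing the residues of
\[
\frac{x_i-w}{x_i+w}\,\frac{w-x_j}{w+x_j}\,\frac{R(w)}{2w}
\]
gives $\sum_l\Sigma_{il}(\rho_l/2x_l)\Sigma_{lj}=\delta_{ij}\,2x_i/\rho_i$. Thus $(\Sigma^{-1})_{ij}=\rho_i\Sigma_{ij}\rho_j/4x_ix_j$, and
\[
{\mathcal A}(r,r')=\oint\frac{dw}{2\pi i}\oint\frac{dw'}{2\pi i}\,
\frac{(w-w')R(w)R(w')}{4ww'(w+w')}\,e^{-wr-w'r'},
\]
with both contours in the right half-plane around the $x_i$. Enlarge them as before. The pole at $w=-w'$ again contributes nothing. The poles at the origin contribute a constant and single integrals over the enlarged circles, of the form $\oint R(w)e^{-wr}dw/w$. By (\ref{R}), ${\mathcal A}$ converges uniformly on compact subsets of $\mathbb C^2$, and hence so do its derivatives.

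In all three classes, then, the kernel converges locally uniformly to a limit independent of the sequence. Hadamard's inequality bounds the correlation functions, so the point processes converge in law. When all $u_{ij}$ are equal, the density is $|\Delta(r)|^\beta$ times a pure exponential weight. This identifies the limit and proves Theorem~2.

\medskip
For Theorem~3 we begin with $\beta=2$. Since $x=y$, the kernel $K$ is the orthogonal projector in $L^2(0,\infty)$ onto the span of the $e^{-x_jr}$. Regard this space as the range of the projector $P$ onto $r>0$ in $L^2(\mathbb R)$. Let $\Theta$ be the unitary convolution operator with Laplace multiplier
\[
\theta(p)=\prod_{j=1}^k\frac{p-x_j}{p+x_j},\qquad p=i\omega,\quad\omega\in\mathbb R .
\]
The range of $\Theta P$ consists of the functions on $(0,\infty)$ whose Laplace transforms vanish at all the $x_j$. Therefore
\[
K=P-\Theta P\Theta^\dagger=\Theta(1-P)\Theta^\dagger P .
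\]
If $Y$ is a convolution with multiplier $1-f(\omega)$, and $\check f(\lambda)=\int f(\omega)e^{i\omega\lambda}d\omega/2\pi$, integration of its squared kernel gives the Hilbert--Schmidt norm
\begin{equation}
\big\|(1-P)YPe^{-\tau r}\big\|_2^2=\int_0^\infty\frac{1-e^{-2\tau\lambda}}{2\tau}\,|\check f(-\lambda)|^2\,d\lambda .
\label{hankel}
\end{equation}

The mean of $\sum_jT_j^m$ is $\|Ke^{-mr/2}\|_2^2$, which is (\ref{hankel}) with $Y=\Theta^\dagger$ and $\tau=m/2$. By Parseval's identity it equals
\[
\frac1{2\pi m}\int\Big(|1-\theta(i\omega)|^2-|1-\theta(\tfrac m2+i\omega)|^2\Big)\,d\omega .
\]
The integral of $\theta(i\omega)-\theta(\frac m2+i\omega)$ vanishes by Cauchy's theorem, and we are left with
\begin{equation}
\Big\langle\sum_jT_j^m\Big\rangle=\frac1{2\pi m}\int_{-\infty}^\infty
\Big[1-\prod_j\Big(1-\frac{2mx_j}{(x_j+m/2)^2+\omega^2}\Big)\Big]d\omega
\ \le\ \frac2\pi\sqrt{\frac Qm}.
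\label{mean}
\end{equation}
The inequality holds because the integrand is at most $\min(1,mQ/\omega^2)$.

The variance of $\sum_jT_j^m$ is $\|Ke^{-mr}(P-K)\|_2^2=\|Ke^{-mr}\Theta P\|_2^2$. Moving $e^{-mr}$ through $\Theta$ replaces $\theta(p)$ by $\theta(p+m)$. The variance is therefore (\ref{hankel}) with $\tau=m$ and
\begin{equation}
1-f(\omega)=\frac{\theta(i\omega+m)}{\theta(i\omega)}
=\prod_j\Big(1+\frac{2mx_j}{(i\omega+m+x_j)(i\omega-x_j)}\Big).
\label{var}
\end{equation}

Fix $m$, and recall that the $x_j$ are bounded with $2\sum_jx_j=Q$. For $|\omega|\ge Q^{2/5}$, the products in (\ref{mean}) and (\ref{var}) both equal $e^{-mQ/\omega^2}[1+O(Q/|\omega|^3)]$. For all $\omega$ their moduli are at most $\exp[-cQ/(1+\omega^2)]$, which is negligible for $|\omega|<Q^{2/5}$. Each product thus differs from $e^{-mQ/\omega^2}$ by $O(1)$ in $L^1$ and by $O(Q^{-1/4})$ in $L^2$. The first estimate shows that the mean is $\sqrt{Q/\pi m}+O(1)$.

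The square root of (\ref{hankel}) is a seminorm in $f$, bounded by a constant times the $L^2$ norm. The second estimate therefore allows us to replace $f$ by $f_1(\omega/\sqrt{mQ})$, where $f_1(\omega)=1-e^{-1/\omega^2}$. After rescaling $\lambda$, monotone convergence shows that the variance tends to
\[
\int_0^\infty\lambda\,|\check f_1(\lambda)|^2d\lambda
=\frac1{8\pi^2}\iint\frac{|f_1(\omega)-f_1(\omega')|^2}{(\omega-\omega')^2}\,d\omega\,d\omega' .
\]
The double integral is invariant under inversion of both variables, so $f_1$ may be replaced by $e^{-\omega^2}$. The result is $\int_0^\infty\lambda e^{-\lambda^2/2}d\lambda/4\pi=1/4\pi$.

Next, let $\varphi$ be a real polynomial with $\varphi(0)=0$, and put $F=\sum_j\varphi(T_j)$. We claim that
\begin{equation}
\ln\langle e^F\rangle=\frac{\sqrt Q}\pi\int_{-\infty}^\infty\varphi(e^{-\lambda^2})\,d\lambda+O(1).
\label{exp}
\end{equation}
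(Related estimates appear in Ref.~\cite{BD}.) Work in $L^2(0,\infty)$, and write $\varphi$ also for multiplication by $\varphi(e^{-r})$. Weighting the ensemble by $e^{\gamma F}$ gives a determinantal process whose kernel $K_\gamma$ is the orthogonal projector onto the range of $e^{\gamma\varphi/2}K$. It satisfies
\[
(1-K_\gamma)\varphi K_\gamma=(1-K_\gamma)e^{\gamma\varphi/2}\,\big[(1-K)\varphi K\big]\,e^{-\gamma\varphi/2}K_\gamma .
\]
Hence
\[
\partial_\gamma^2\ln\langle e^{\gamma F}\rangle=\|(1-K_\gamma)\varphi K_\gamma\|_2^2\le e^{2|\gamma|\,\|\varphi\|}\,{\rm Var}\,F=O(1).
\]
Integrating twice over $0\le\gamma\le1$ and inserting the mean proves (\ref{exp}) for $\beta=2$.

The other two classes follow from superposition and decimation identities of the kind studied by Forrester and Rains~\cite{FR}. Merge two independent $\beta=1$ spectra into $r_1<\dots<r_{2k}$. For a $k$-element set $A$ of indices, let $D_A=\det[e^{-x_ir_j}]_{j\in A}$. The merged density is proportional to
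\[
\sum_AD_AD_{A^c}=\pm\det\begin{bmatrix}e^{-x_ir_j}\\(-1)^je^{-x_ir_j}\end{bmatrix}
=\pm2^kD_{\rm odd}D_{\rm even},
\]
by Laplace expansion followed by row operations. Integrating each even-numbered point between its neighbours, and the last up to infinity, turns $D_{\rm even}$ into $D_{\rm odd}/\prod_ix_i$. The odd-numbered points therefore have the $\beta=2$ law. The same integration in a single $\beta=1$ spectrum, with $k$ even, shows that its odd-numbered points have the $\beta=4$ law in (\ref{dens}).

Label $F$ by the symmetry class, and let $F_1'$ be an independent copy of $F_1$. In these couplings, $|F_1+F_1'-2F_2|$ and $|F_4-F_1|$ are at most the total variation of $\varphi$ on $[0,1]$. Thus
\[
2\ln\langle e^{F_1}\rangle=\ln\langle e^{2F_2}\rangle+O(1),\qquad
\ln\langle e^{F_4}\rangle=\ln\langle e^{F_1}\rangle+O(1),
\]
and (\ref{exp}) holds in all three classes. Applying it to $\varphi=\pm T^m$ proves part (a). For $\varphi=T^m$ the couplings also give $F_1+F_1'\le2F_2$ and $F_4\le2F_1$. The bound in (\ref{mean}) therefore holds in every class, up to a factor of two.

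For $z>0$, the function $T^{-1}\ln[1+(z-1)T]$ is continuous on $[0,1]$. For any $\varepsilon>0$, the logarithm thus lies between $\varphi(T)-\varepsilon T$ and $\varphi(T)+\varepsilon T$ for some polynomial with $\varphi(0)=0$. Part (b) for $z>0$ follows from (\ref{exp}) and part (a), and the convergence of $Q^{-1/2}\ln\chi(z)$ holds in $L^1$.

It remains to treat $z=0$. For $0<z<1$ we have $\chi(0)\le\chi(z)$ and
\[
Q^{-1/2}\big\langle\ln\chi(z)-\ln\chi(0)\big\rangle\le\frac4\pi\sum_{m\ge1}\frac{1-(1-z)^m}{m^{3/2}} .
\]
The right side tends to zero as $z\to0$. Hence $Q^{-1/2}\ln\chi(0)$ converges in $L^1$ to the value of (\ref{fcs}) at $z=0$, which is $-\zeta(3/2)/\sqrt\pi$. The inequalities $\langle\ln\chi(0)\rangle\le\ln\langle\chi(0)\rangle\le\ln\langle\chi(z)\rangle$ give the same limit for the ensemble average. Since $\bar n=\sqrt{Q/\pi}+O(1)$, Theorem~3 is proved.

\medskip
We close by noting where the method stops. If $V$ is even under time reversal, the flow (\ref{flow1}) leaves the orthogonal and symplectic classes, so our results do not cover that case. They also require the complete sweep, since at finite times the term $\delta_h\Pi$ in Lemma~1 survives. Finally, the $T_j$ determine how many pairs are created but not their energies, and the distribution of the work is not obtained here.

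\end{document}
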